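# Finite-Query Coherent Projection at Every Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** A table of black-box conditional probabilities on $d$ binary variables can be made coherent by projecting it onto pairwise joints with parameter norm at most $R$. Wu, Zhou, Zhou and Lyu showed that $B$ uniform exact queries give minimax excess conditional-KL risk $\Theta(\min\{R\sqrt{d/B},d^2/B\})$ when $R=O(d^{-1/2})$ and $Cd^3\le B\le N^{1/3}$, where $N$ is the table size. We determine the risk up to absolute constants for all $R\le\log d$ and $1\le B\le cN$, for passive and adaptive queries. The order $\log d$ is sharp: the passive formula fails by a polynomial factor once $R\ge5\log d$. We then bound the risk at every radius. For $R\ge2\log B$ and $d^2\le B\le N/d^5$, the bounds match up to powers of $\log B$. Below $R=\sqrt d$ the risk gains a term $R^3/\sqrt{dB}$ for nonadaptive queries and $R^4/(d\sqrt B)$ for adaptive queries. Above $R=\sqrt d$ both risks are $\min\{1,R^{1/2}d^{3/4}B^{-1/2}\}$. The lower bounds use chains of shared edges that hold a noisy conditional at a saturated logit.

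**Keywords:** probabilistic coherence, query complexity, minimax risk, adaptive design

## 1. Introduction

A black box may report the probability of each of $d$ binary variables given all the others without describing any joint distribution. One remedy is to replace it by the pairwise joint whose conditionals are closest to its answers. The table of answers has $N=d2^{d-1}$ entries, so this projection has to be estimated from a small part of it.

Wu et al. [1, Theorem 1] determined the cost of this estimation in a local regime. With $B$ independent uniform queries and student radius $R$, the minimax excess risk has order $\min\{R\sqrt{d/B},d^2/B\}$, provided that
$$R\sqrt d\le M_0,\qquad Cd^3\le B\le N^{1/3}.$$
As they observe, the radius condition eventually excludes even one interaction of fixed strength. They leave fixed-strength interactions, other budgets, and coherent active design untreated. This paper addresses these three cases.

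**Contributions.**

1. *The range of the known rate.* We find the minimax risk up to absolute constants for $R\le\log d$ and every budget up to a constant fraction of the table. The lower bound holds at every radius and against adaptive learners. The range $\log d$ cannot be extended to $5\log d$.
2. *New rates at larger radii.* We give upper and lower bounds for all $R$. They match up to logarithmic factors outside the window $\log d<R<2\log B$. Inside it they also differ in the constant of one exponent.
3. *A separation between query protocols.* Two rounds of queries can beat every nonadaptive design by a factor $\sqrt d/\operatorname{polylog}(d)$, with a coherent joint as output.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states and interprets the results, and Section 5 records their limits. Appendices A and B prove the upper and lower bounds.

## 2. Related Work

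**Coherent projection.** Compatibility of conditionals is a classical subject [2]. The finite-query problem studied here is that of [1]. We also take from [1] the moment estimator and the use of a prior with independently drawn, frozen table entries.

**Norm dependence in logistic regression.** Hazan, Koren and Levy [3] prove an $\Omega(\sqrt{D/T})$ lower bound for proper logistic regression with radius $D$ and $T=O(e^D)$ samples. In their example, a frequent instance of very small norm holds the optimum in a region where the other losses are almost linear. Our large-radius construction follows this idea. Here, however, the design is known and uniform and all feature vectors have the same norm, so the effect must be produced through shared edges.

For sub-Gaussian designs, fast rates with constants exponential in the norm follow from [4]; see [5, Section 1.2]. Our curvature lemma is an elementary bound of that kind. Chardon, Lerasle and Mourtada [5] obtain much better norm dependence for regular designs. They also show that, in some directions, the Boolean cube is regular only at constant signal strength. Improper predictors avoid exponential norm dependence [6, 7], but need not be conditionals of one joint.

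**Chosen queries.** Label complexity with fixed responses has been studied for least squares, with and without constraints [8, 9]. Choosing a second-round design from a pilot estimate is a standard device, analyzed for likelihood estimation in [10]. Our information bound uses Assouad's coordinatewise method [11], in the form applied to adaptive sensing in [12].

| Work | Setting | Conclusion |
|---|---|---|
| Wu et al. [1] | Present model, passive, $R=O(d^{-1/2})$ | Exact order for $Cd^3\le B\le N^{1/3}$ |
| Hazan et al. [3] | Adversarial design | Slow-rate lower bound |
| Chardon et al. [5] | Regular design | Fast rates for maximum likelihood |
| This paper | Present model, passive or adaptive | Exact order for $R\le\log d$; order up to logarithms for $R\ge2\log B$ |

## 3. Problem Formulation

A parameter is a symmetric $d\times d$ matrix $\theta$ with rows $\theta_j$. It defines the joint
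$$q_\theta(x)\propto\exp\Big\{\tfrac12\sum_j\theta_{jj}x_j+\tfrac12\sum_{j<l}\theta_{jl}x_jx_l\Big\},\qquad x\in\{\pm1\}^d .$$
As in [1], put $\|\theta\|_2^2=\sum_{j\le l}\theta_{jl}^2$ and $\Theta_R=\{\theta:\|\theta\|_2\le R\}$. On $\Theta_R$, every row has Euclidean norm $\|\theta_j\|\le R$, and $\|\theta\|_F^2=\sum_j\|\theta_j\|^2\le2R^2$.

A key consists of a target $j$ and a context $x_{-j}$. We write it as $(j,x)$ with the placeholder $x_j=1$, and say that it lies in *row* $j$. The student's conditional probability of $X_j=+1$ is then $\sigma(\langle\theta_j,x\rangle)$, where $\sigma(u)=1/(1+e^{-u})$.

A teacher is any deterministic table $p$ from the $N$ keys to $[0,1]$. The risk is the average over keys of $D_{\rm KL}(\operatorname{Ber}(p(j,x))\,\|\,\operatorname{Ber}(\sigma(\langle\theta_j,x\rangle)))$. Let $\mathbb E_j$ denote the average over row $j$, and let $A(u)=\log(1+e^u)$. Up to a term free of $\theta$, the risk equals
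$$L(\theta;p)=\frac1d\sum_jL_j(\theta_j;p),\qquad L_j(v;p)=\mathbb E_j\big[A(\langle v,x\rangle)-p(j,x)\langle v,x\rangle\big]\ge0 .$$
An output $\hat\theta\in\Theta_R$ has excess risk $\mathcal E=L(\hat\theta;p)-\min_{\theta\in\Theta_R}L(\theta;p)$.

**Query protocols.** A randomized learner sees the exact table values at $B$ keys. Repeated keys are charged and return the same value. We consider three protocols:

- *passive* (iid): the keys are independent and uniform;
- *static* (st): the keys have any joint law that does not depend on the responses;
- *adaptive* (ad): each key may depend on earlier responses.

The corresponding values of $\inf_{\text{learner}}\sup_p\mathbb E\,\mathcal E$ satisfy
$$\mathfrak M^{\rm ad}\le\mathfrak M^{\rm st}\le\mathfrak M^{\rm iid}.$$
The quantity studied in [1] is $\mathfrak M^{\rm iid}$.

**Notation.** Logarithms are natural unless a base is shown. The constants $c,C,d_0$ are positive and absolute, and $c,C$ may change between lines. Throughout,
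$$\rho=R/\sqrt d,\qquad \epsilon=d/\sqrt B,\qquad \Lambda=\log B .$$

## 4. Finite-Query Characterization at Every Radius

### 4.1. Radii up to $\log d$

Set
$$\psi=\min\{1,\rho,\rho\epsilon,\epsilon^2\}=\min\Big\{1,\ \frac R{\sqrt d},\ R\sqrt{\frac dB},\ \frac{d^2}B\Big\}.$$

**Theorem 1 (Exact order).** *Let $d\ge d_0$, $R>0$ and $1\le B\le cN$. Then $\mathfrak M^{\rm ad}\ge c\psi$. If in addition $R\le\log d$ or $B\le\max\{d^2,d^5/R^6\}$, then*
$$c\,\psi\le\mathfrak M^{\rm ad}\le\mathfrak M^{\rm st}\le\mathfrak M^{\rm iid}\le C\psi .$$

For $B\ge d^2$ we have $\psi=\min\{R\sqrt{d/B},d^2/B\}$, so Theorem 1 contains the rate of [1]. For $B\le d^2$ it settles every radius.

### 4.2. Larger radii

For $a\in\{3,4\}$ and $\kappa>0$, set
$$\chi_a(\kappa)=\min\Big\{1,\ \rho^{1/2}\epsilon,\ \rho^{a}\epsilon,\ \frac{e^{\kappa R}}{d^{\,a-3}B}\Big\}.$$

**Theorem 2 (All radii).** *Let $d\ge d_0$, $R>0$ and $d^2\le B\le N/d^5$. Then*
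$$c\big(\psi+\Lambda^{-6}\chi_3(\tfrac12)\big)\le\mathfrak M^{\rm st}\le\mathfrak M^{\rm iid}\le C\big(\psi+\Lambda\,\chi_3(2)\big),$$
$$c\big(\psi+\Lambda^{-6}\chi_4(\tfrac12)\big)\le\mathfrak M^{\rm ad}\le C\big(\psi+\Lambda\,\chi_4(2)\big).$$
*Two rounds of queries suffice for the adaptive upper bound.*

**Corollary 3 (Threshold and adaptivity gap).** *Let $B=d^6$ with $d$ large, so that $\psi\le d^{-4}$. For every $R\ge5\log d$,*
$$\mathfrak M^{\rm iid}\ge\mathfrak M^{\rm st}\ge c\,d^{-7/2}(\log d)^{-6}.$$
*At $R=5\log d$, one has $\mathfrak M^{\rm ad}\le Cd^{-4}(\log d)^5$.*

*Proof.* Here $\epsilon=d^{-2}$, and each of the four terms in $\chi_3(1/2)$ is at least $d^{-7/2}$. Also $\chi_4(2)\le\rho^4\epsilon=R^4d^{-4}$. ∎

### 4.3. Why shared edges change the rate

Call a row *heavy* if its optimal parameter vector has norm above one. The risk is well curved in an edge parameter as soon as one endpoint is not heavy. There are at most $2R^2$ heavy rows, so curvature can fail on only $O(R^4)$ coordinates.

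Passive sampling estimates each coordinate of the risk gradient to accuracy $1/\sqrt{dB}$. Optimizing a linear function over a ball of radius $R$ in the poorly curved coordinates therefore costs $R^3/\sqrt{dB}$. An adaptive learner can first locate the heavy rows and then sample them more often.

For this cost to be unavoidable, some teacher must be noisy in a row whose optimal logit is saturated. Noise pulls that logit toward zero. We cancel the pull using the other endpoint of the large edge. That endpoint passes the imbalance to an edge of half the weight, and so on, until a row with bounded logits absorbs it.

### 4.4. Rate interpretation

If $R\ge2\log B$, the ratio of the last term of $\chi_a(1/2)$ to $\rho^a\epsilon$ is at least $e^{R/2}/(R^a\sqrt B)\ge e^{R/4}/R^a\ge c$. The exponential term can then be dropped, and Theorem 2 gives the following orders up to powers of $\log B$.

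| Radius | Passive or static | Adaptive |
|---|---|---|
| $R\le\sqrt d$ | $\psi+R^3/\sqrt{dB}$ | $\psi+R^4/(d\sqrt B)$ |
| $\sqrt d\le R\le B/d^{3/2}$ | $R^{1/2}d^{3/4}/\sqrt B$ | $R^{1/2}d^{3/4}/\sqrt B$ |
| $R\ge B/d^{3/2}$ | $1$ | $1$ |

In particular, no polynomial budget gives polynomially small excess risk uniformly in $R$.

## 5. Discussion and Scope

**Remaining gaps.** The powers of $\log B$ in Theorem 2 are not optimized. They are polylogarithmic in $d$ for polynomial budgets, and polynomial in $d$ for exponential budgets. In the window $\log d<R<2\log B$, we do not determine the constant in the exponent of $e^{\kappa R}$. Accordingly, the radius at which the passive rate first departs from $\psi$ is located only between $\log d$ and $5\log d$.

**Computation.** The moment estimator contains an average over exponentially many contexts. Its gradient can be sampled without querying the teacher, and an optimization error $\delta$ adds only $O(\delta)$ to the bounds of Proposition 5. Projected stochastic gradient descent therefore attains the rate of Theorem 1 in time polynomial in $d$, $B$ and $R$.

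**Loss.** All results concern expected excess conditional KL under uniform keys. They do not control a divergence between joint distributions.

## Conclusion

The rate $\psi$ governs coherent projection up to radius of order $\log d$, and for $R\le\log d$ adaptive queries improve it by at most a constant. At larger radii, saturated rows add a slower term. Below $R=\sqrt d$, a second round of queries can reduce that term by a polynomial factor.

## Appendix A. Upper bounds

### A.1. Row risk and curvature

Let $\xi$ be uniform on $\{\pm1\}^d$. We use the standard facts
$$\mathbb E\langle v,\xi\rangle^4\le3\|v\|^4,\qquad \mathbb E|\langle v,\xi\rangle|\ge\|v\|/2,\qquad \mathbb Ee^{\langle v,\xi\rangle}\le e^{\|v\|^2/2}.$$
If $f(-x)=f(x)$, then $\mathbb E_jf(x)=\mathbb Ef(\xi)$. Hence
$$L_j(v;p)=\log2+\phi(v)-\langle g_j(p),v\rangle, \tag{1}$$
where
$$\phi(v)=\mathbb E\log\cosh(\langle v,\xi\rangle/2),\qquad g_j(p)=\mathbb E_j[(p(j,x)-\tfrac12)x].$$
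We have $0\le\phi(v)\le\|v\|^2/8$, and Bessel's inequality gives $\|g_j(p)\|\le1/2$. Together with $L\ge0$, this shows that the output $\hat\theta=0$ achieves
$$\mathcal E\le\min\{1,\rho\}. \tag{2}$$

Write $D(v',v)=\phi(v')-\phi(v)-\langle\nabla\phi(v),v'-v\rangle\ge0$ and $c_1=e^{-2\sqrt3}/8$. Let $\mathbf e_i$ denote a coordinate vector.

**Lemma 4 (Row curvature).** *For $w\ge0$,*
$$\nabla^2\phi(w\mathbf e_i+v)\succeq\tfrac14e^{-w-\sqrt3\|v\|}I. \tag{3}$$
*Consequently:*

- *(a) If $\|v\|\le1$, then $D(v+h,v)\ge c_1\min\{\|h\|^2,\|h\|\}$.*
- *(b) If $v=w\mathbf e_i$, then $D(v+h,v)\ge c_1e^{-w}\min\{\|h\|^2,\|h\|\}$.*
- *(c) If $\|v'\|\le1/2$ and $\|v\|>1$, then $D(v',v)\ge c_1$.*

*Proof.* We have $\sigma'(u)\ge e^{-|u|}/4$. For a unit vector $h$, the weight $\langle h,\xi\rangle^2$ has mean one. Jensen's inequality under this weight gives
$$h^\top\nabla^2\phi(w\mathbf e_i+v)h\ge\tfrac14e^{-w}\exp\big\{-\mathbb E[\,|\langle v,\xi\rangle|\langle h,\xi\rangle^2]\big\}.$$
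Cauchy–Schwarz now gives (3).

For $\|h\|\le1$, parts (a) and (b) follow from Taylor's formula. For $\|h\|>1$, convexity gives $D(v+h,v)\ge\|h\|D(v+h/\|h\|,v)$.

For (c), put $h=v-v'$, so that $D(v',v)=\int_0^1t\,h^\top\nabla^2\phi(v'+th)h\,dt$. On the range $t\le1/(2\|h\|)<1$ we have $\|v'+th\|\le1$. This range contributes at least $e^{-\sqrt3}/32\ge c_1$. ∎

We will combine (a) and (b) with the elementary inequality
$$ty-b\min\{y^2,y\}\le\frac{t^2}{4b}+ty\,\mathbf 1_{\{t>b\}}\qquad(t,y\ge0,\ b>0). \tag{4}$$

### A.2. Moment estimator

Fix row probabilities $\lambda_j\ge1/(2d)$. Draw $B$ independent keys $(j_t,x^t)$, with row law $\lambda$ and uniform context. Set
$$\hat g_j=\frac1{B\lambda_j}\sum_{t=1}^B\mathbf 1_{\{j_t=j\}}\big(p(j_t,x^t)-\tfrac12\big)x^t ,$$
and let $\hat\theta$ minimize $\sum_j[\phi(\theta_j)-\langle\hat g_j,\theta_j\rangle]$ over $\Theta_R$. This is a centered and weighted form of the estimator in [1].

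Let $\theta^*$ minimize $L(\cdot;p)$ over $\Theta_R$, and define
$$H=\{j:\|\theta^*_j\|>1\},\qquad V=\frac{|H|}B\sum_{j\in H}\frac1{\lambda_j}.$$
Note that $|H|\le2R^2$.

**Proposition 5.** *If $B\ge d$, then $\mathbb E\mathcal E\le C\rho\epsilon$, and*
$$\mathbb E\mathcal E\le C(1+\rho)\epsilon^2+\frac Cd\min\big\{R\sqrt V,\ e^{\sqrt3R}V\big\}. \tag{5}$$

*Proof.* Let $W$ be the matrix with rows $\hat g_j-g_j(p)$. Each entry $W_{jl}$ is a sum of independent centered terms bounded by $1/(B\lambda_j)$, with total variance at most $1/(4B\lambda_j)$. Thus $\mathbb EW_{jl}^2\le d/(2B)$ and $\mathbb EW_{jl}^4\le3d^2/B^2$. The matrix $S=(W+W^\top)/2$ and its $H\times H$ block therefore satisfy
$$\mathbb E\|S_j\|^2\le\epsilon^2,\qquad\mathbb E\|S_j\|^4\le3\epsilon^4,\qquad\mathbb E\|S_{HH}\|_F^2\le V.$$

Put $\Delta=\hat\theta-\theta^*$. This matrix is symmetric and $\|\Delta\|_F\le3R$. Optimality of $\hat\theta$ gives $d\mathcal E\le\langle S,\Delta\rangle_F$, which proves the first claim.

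First-order optimality of $\theta^*$ gives $d\mathcal E\ge\sum_jD_j$, where $D_j=D(\hat\theta_j,\theta_j^*)$. Hence $d\mathcal E\le2\langle S,\Delta\rangle_F-\sum_jD_j$. Every entry outside $H\times H$ lies in a row or a column outside $H$. By symmetry,
$$d\mathcal E\le\sum_{j\notin H}\big(4\|S_j\|\|\Delta_j\|-D_j\big)+\Big(2\|S_{HH}\|_F\|\Delta_{HH}\|_F-\sum_{j\in H}D_j\Big).$$

By Lemma 4(a), (4), and $t\mathbf 1_{\{t>b\}}\le t^2/b$, the first sum is at most
$$C\sum_j\|S_j\|^2(1+\|\Delta_j\|)\le C\sum_j\|S_j\|^2+CR\Big(\sum_j\|S_j\|^4\Big)^{1/2}.$$
The expectation of this bound is at most $Cd(1+\rho)\epsilon^2$.

The second term is at most $6R\|S_{HH}\|_F$. By (3), $D_j\ge\frac18e^{-\sqrt3R}\|\Delta_j\|^2$, so that term is also at most $8e^{\sqrt3R}\|S_{HH}\|_F^2$. Taking expectations proves (5). ∎

**Proposition 6.** *If $d\ge2$ and $B\ge d^2$, then*
$$\mathfrak M^{\rm iid}\le C\Big(\epsilon^2+\min\Big\{\rho^3\epsilon,\frac{e^{2R}}B\Big\}\Big),\qquad \mathfrak M^{\rm ad}\le C\Big(\epsilon^2+\min\Big\{\rho^4\epsilon,\frac{e^{2R}}{dB}\Big\}\Big).$$

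*Proof.* Both bounds absorb the term $\rho\epsilon^2$. This is clear for $\rho\le1$. For $\rho>1$, we have $\rho\epsilon^2\le\rho^3\epsilon\le\rho^4\epsilon$ and $\rho\epsilon^2\le R^6/(dB)\le Ce^{2R}/(dB)$.

For passive queries, $V\le4R^4d/B$. Now use (5), the identity $R^3/\sqrt{dB}=\rho^3\epsilon$, and $R^4e^{\sqrt3R}\le Ce^{2R}$.

For adaptive queries, run the passive estimator with $\lfloor B/2\rfloor$ queries to obtain $\theta'$. Put $H'=\{j:\|\theta'_j\|>1/2\}$, so that $|H'|\le8R^2$. By Lemma 4(c), each row in $H\setminus H'$ contributes at least $c_1$ to $\sum_jD(\theta_j',\theta_j^*)$. This sum is at most $d$ times the excess risk of $\theta'$. Therefore
$$\mathbb E|H\setminus H'|\le Cd\rho\epsilon .$$

Run the estimator again on $\lfloor B/2\rfloor$ fresh queries. Take $\lambda$ to be the equal mixture of the uniform laws on $[d]$ and on $H'$, or the uniform law if $H'$ is empty. Then $1/\lambda_j\le16R^2$ on $H'$ and $1/\lambda_j\le2d$ everywhere, so
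$$\mathbb EV\le C\big(R^6/B+R^2\rho\epsilon^3\big).$$
Apply (5) conditionally on the first round, and then Jensen's inequality. The first branch of the minimum gives
$$\frac Rd\sqrt{\mathbb EV}\le C(\rho^4\epsilon+\rho^{5/2}\epsilon^{3/2})\le C(\rho^4\epsilon+\rho\epsilon^2).$$

It remains to treat the case $e^{2R}/(dB)\le\rho^4\epsilon$, that is, $B^{-1/2}\le R^4e^{-2R}$. Here the second branch gives
$$\frac{e^{\sqrt3R}}d\,\mathbb EV\le C\Big(\frac{R^6e^{\sqrt3R}}{dB}+\epsilon^2\frac{R^3e^{\sqrt3R}}{\sqrt{dB}}\Big)\le C\Big(\frac{e^{2R}}{dB}+\epsilon^2\Big),$$
because $R^7e^{(\sqrt3-2)R}$ is bounded. ∎

### A.3. Empirical risk minimization at large radius

The next bound is a relative-deviation argument applied row by row.

**Proposition 7.** *If $d\ge2$ and $B\ge d^2$, then $\mathfrak M^{\rm iid}\le C\Lambda\rho^{1/2}\epsilon$.*

*Proof.* Put $\delta=\Lambda\rho^{1/2}\epsilon$. By Proposition 5 and (2), we may assume $\rho\ge1$ and $\delta\le1$. Then $R\sqrt d\le B/d$. The loss $\ell=A(u)-pu$ is 1-Lipschitz in $u$ and lies in $[0,1+|u|]$. On $\Theta_R$ it is therefore at most $B$. We omit $p$ from the notation, and let $\hat\theta$ minimize the empirical loss $\hat L$ over $\Theta_R$.

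Round the entries of $\hat\theta$ toward zero to multiples of $1/B$, obtaining $\theta'\in\Theta_R$. This changes each loss by at most $d/B\le\delta$. Each row of $\theta'$ lies in a fixed grid of at most $B^{3d}$ vectors of norm at most $R$.

Fix a row $j$ and a grid vector $v$, and set $M_v=1+4\|v\|\sqrt\Lambda$. By Hoeffding's inequality, the loss of $v$ exceeds $M_v$ on at most a fraction $2B^{-8}$ of the row. For a uniform key, let $Y$ be this loss if the key lies in row $j$, and zero otherwise. Then
$$\mathbb EY=L_j(v)/d,\qquad\mathbb EY^2\le\big(M_vL_j(v)+2B^{-6}\big)/d .$$
The mean $\bar Y$ of $B$ independent copies of a nonnegative variable satisfies $\Pr\{\mathbb EY-\bar Y>\sqrt{2t\,\mathbb EY^2/B}\}\le e^{-t}$ [13]. Take $t=5d\Lambda$ and a union bound over $(j,v)$. With probability at least $1-B^{-2}$,
$$L(\theta')-\hat L(\theta')\le\sum_j\sqrt{\frac{10\Lambda\,(M_{\theta'_j}L_j(\theta_j')+2B^{-6})}B}\le C\delta\big(\sqrt{L(\theta')}+1\big).$$
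The last step uses Cauchy–Schwarz and $\sum_jM_{\theta_j'}\le Cd\rho\sqrt\Lambda$.

Since $\hat L(\theta')\le\hat L(0)+\delta\le2$, on this event $L(\theta')\le C$. Hence $L(\hat\theta)\le\hat L(\theta^*)+C\delta$ there. The complementary event contributes at most $1/B\le\delta$ to $\mathbb EL(\hat\theta)$. Finally, $\hat L(\theta^*)$ is nonnegative with mean $L(\theta^*)$. ∎

**Proof of the upper bounds in Theorems 1 and 2.** For $B\le d^2$, we have $\psi=\min\{1,\rho\}$ and (2) applies. Let $B\ge d^2$. If $\psi=\rho\epsilon$, use Proposition 5. Otherwise $\psi=\epsilon^2$, and the bounds of Theorem 2 follow from (2) and Propositions 6 and 7.

For Theorem 1, use Proposition 6. The condition $R\le\log d$ gives $e^{2R}/B\le\epsilon^2$, and the condition $B\le d^5/R^6$ gives $\rho^3\epsilon\le\epsilon^2$. ∎

## Appendix B. Lower bounds

We proceed in six steps. In Steps 2 and 5, $\eta\in(0,1]$ is a small absolute constant, chosen before $d_0$ and before the constant in $B\le cN$.

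**Step 1: A frozen-table prior for adaptive learners.**
Fix a set $J$ of $k\ge1$ rows, a level $\gamma\in(0,1/2]$, and an amplitude $\alpha\in(0,1]$. Fix a base table $p^0$ whose values on the rows in $J$ belong to $\{\gamma,1-\gamma\}$.

Let $\omega$ be a symmetric matrix supported on $J\times J$. Its entries on and above the diagonal of that block are independent and uniform on $\{\pm k^{-1/2}\}$. Thus $\|\omega_j\|=1$ for $j\in J$, and $\|\omega\|_2^2\le k$. Define
$$p_\omega(j,x)=p^0(j,x)+\tfrac\gamma2\sin\big(\alpha\langle\omega_j,x\rangle\big).$$
Given $\omega$, draw $p(j,x)\sim\operatorname{Ber}(p_\omega(j,x))$ independently over the keys of the rows in $J$, and put $p=p^0$ elsewhere. The table $p$ is then frozen.

On the rows in $J$ we have $3\gamma/8\le p_\omega(1-p_\omega)\le3\gamma/2$. Independence of the coordinates of $\xi$ gives
$$g_j(p_\omega)=g_j(p^0)+s\,\omega_j,\qquad s=\frac{\gamma\sqrt k}2\sin\frac\alpha{\sqrt k}\,\cos^{k-1}\frac\alpha{\sqrt k}\in\Big[\frac{\gamma\alpha}5,\frac{\gamma\alpha}2\Big]. \tag{6}$$

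Let $T$ be the transcript, including the learner's randomness. Define
$$\tilde p=\mathbb E[p\mid T],\qquad\nu_j=g_j(\tilde p)-g_j(p^0),\qquad\bar\nu^2=\frac1k\sum_{j\in J}\mathbb E\|\nu_j\|^2 .$$

**Lemma 8.** *Suppose that, for every table, the expected number of queries to rows in $J$ is at most $n$. Then*
$$\bar\nu^2\le12\,s^2\,\frac{\gamma\alpha^2n}{k^2}+\frac{3\gamma d^2}N .$$

*Proof.* Let $P_\omega$ be the law of $T$ given $\omega$. Flipping the sign at position $\{j,l\}$ changes $p_\omega$ only in rows $j$ and $l$, and by at most $\gamma\alpha/\sqrt k$. We use the inequality
$$D_{\rm KL}(\operatorname{Ber}(u)\,\|\,\operatorname{Ber}(u'))\le\frac{(u-u')^2}{u'(1-u')}. \tag{7}$$
A first query to a key in row $j$ or $l$ thus contributes at most $3\gamma\alpha^2/k$ to the divergence from $P_\omega$ to the flipped law. Repeated queries contribute nothing. Each row in $J$ involves $k$ signs, so the chain rule gives
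$$\sum_{\omega'}D_{\rm KL}(P_\omega\|P_{\omega'})\le3\gamma\alpha^2n,$$
where $\omega'$ ranges over the single flips of $\omega$.

For a uniform sign $\varsigma$ with transcript laws $P_+$ and $P_-$,
$$\mathbb E\big(\mathbb E[\varsigma\mid T]\big)^2=\frac12\int\frac{(dP_+-dP_-)^2}{dP_++dP_-}\le\int\big(\sqrt{dP_+}-\sqrt{dP_-}\big)^2 .$$
The right side is at most the KL divergence in either direction. Apply this to each sign of $\omega$ conditionally on the others. By Jensen's inequality, that conditioning can only increase the left side. Each sign occurs in at most two rows, so
$$\sum_{j\in J}\mathbb E\big\|\mathbb E[\omega_j\mid T]\big\|^2\le6\gamma\alpha^2n/k .$$

Finally, $\nu_j=s\,\mathbb E[\omega_j\mid T]+\mathbb E[\zeta_j\mid T]$, where $\zeta_j=g_j(p)-g_j(p_\omega)$. Conditional independence of the table entries gives $\mathbb E\|\zeta_j\|^2\le\frac32\gamma d/2^{d-1}=\frac32\gamma d^2/N$. Combining the two bounds proves the lemma. ∎

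Now choose a center $\theta^0$ and a step $\tau$ such that $\theta^0+\tau\omega\in\Theta_R$ for every $\omega$. This point is a feasible comparator for the realized table. Since $L$ is affine in the table and $\hat\theta$ is a function of $T$,
$$\sup_p\mathbb E\mathcal E\ge G_1-G_2, \tag{8}$$
where
$$G_1=\mathbb E\big[L(\theta^0;p_\omega)-L(\theta^0+\tau\omega;p_\omega)\big],\qquad G_2=\mathbb E\big[L(\theta^0;\tilde p)-L(\hat\theta;\tilde p)\big].$$
These are the gains over $\theta^0$ of the comparator and of the learner.

**Step 2: The lower bound in Theorem 1.**
Take $J=[d]$, $p^0\equiv\gamma=1/2$, $\theta^0=0$ and $n=B$. Set $\alpha=\eta\min\{1,\epsilon\}$ and $\tau=\min\{\rho,s\}$. Then $\tau\omega\in\Theta_R$, and (1) and (6) give
$$G_1\ge s\tau-\tau^2/8\ge\tfrac78s\tau .$$
For $d\ge d_0$ and $B\le cN$, we have $\max\{d^2,B\}\le\eta^4N/150$. Since $s\ge\alpha/10$, Lemma 8 gives $\bar\nu^2\le7\eta^2s^2$.

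The learner's gain is
$$G_2=\frac1d\,\mathbb E\sum_j\big[\langle\nu_j,\hat\theta_j\rangle-\phi(\hat\theta_j)\big].$$
Cauchy–Schwarz bounds it by $\sqrt2\rho\bar\nu$. We also bound each summand separately. If $\|\nu_j\|\le c_1$, it is at most $\|\nu_j\|^2/(4c_1)$, by Lemma 4(a) and (4). Otherwise, $L_j\ge0$ bounds it by $\log2\le\|\nu_j\|^2/c_1^2$. Hence
$$G_2\le C\bar\nu\min\{\rho,\bar\nu\}\le C\eta s\tau .$$
For small $\eta$, (8) yields
$$\mathfrak M^{\rm ad}\ge s\tau/2\ge c\min\{1,\epsilon\}\min\{1,\epsilon,\rho\}=c\psi .$$
This completes the proof of Theorem 1.

**Step 3: Chains that hold a noisy row at a large logit.**
Let $w\ge5$ and $K=\lceil\log_2w\rceil$, and suppose that
$$k(K+2)+3\le d,\qquad 3kw^2\le R^2 . \tag{9}$$
For each $j\in J$, choose a path $\mathcal C_j=(i_0,\dots,i_{K+1})$ with $i_0=j$, so that the paths are disjoint. Choose three further nodes $o_1,o_2,o_3$, shared by all paths. Define $\theta^0$ as follows:

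- the edge $\{i_t,i_{t+1}\}$ has weight $2^{-t}w$, for $0\le t\le K$;
- each of the three edges $\{i_t,o_m\}$ has weight $2^{-t}w$, for $1\le t\le K$;
- all other entries are zero.

Then $\|\theta^0\|_2^2\le\frac73kw^2$. The supports of $\theta^0$ and $\omega$ are disjoint, so $\theta^0+\tau\omega\in\Theta_R$ whenever $0\le\tau\le w/2$.

Write $u^0(i,x)=\langle\theta_i^0,x\rangle$. For $1\le t\le K$,
$$u^0(i_t,x)=2^{-t}w\,\big(2x_{i_{t-1}}+x_{i_{t+1}}+x_{o_1}+x_{o_2}+x_{o_3}\big).$$
Set $\gamma=1/(16w)$ and $\beta=\gamma-\sigma(-w)$. Since $w\ge5$, we have $0\le\beta\le\gamma$, and so $2^K\beta\le1/8$. Define $p^0=\sigma(u^0)+r$, where $r$ vanishes off the paths and
$$
\begin{aligned}
r(i_0,x)&=-\beta\,x_{i_1},\\
r(i_t,x)&=-2^{t+2}\beta\,x_{i_{t+1}}\mathbf 1_{\{u^0(i_t,x)=0\}}\qquad(1\le t\le K),\\
r(i_{K+1},x)&=2^K\beta\,x_{i_K}.
\end{aligned}
$$
This is a valid table. In row $i_0$ its values are $\gamma$ and $1-\gamma$. In the middle rows, $|r|\le1/2$, and $r$ is nonzero only where $\sigma(u^0)=1/2$. In the last row, $|u^0|\le1$ and $|r|\le1/8<\sigma(-1)$.

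We next compute the moments of $r$. In a middle row, $u^0$ vanishes on 8 of the 32 patterns of $(x_{i_{t-1}},x_{i_{t+1}};x_{o_1},x_{o_2},x_{o_3})$. They are
$$(+,+;-,-,-),\quad(+,-;+,-,-),\quad(+,-;-,+,-),\quad(+,-;-,-,+)$$
and their negatives. Summing over these patterns gives
$$\mathbb E_{i_t}[r\,x]=2^{t-1}\beta\,\mathbf e_{i_{t-1}}-2^t\beta\,\mathbf e_{i_{t+1}} .$$
The first and last rows have moments $-\beta\mathbf e_{i_1}$ and $2^K\beta\mathbf e_{i_K}$. Thus the edge $\{i_t,i_{t+1}\}$ receives $-2^t\beta$ from one endpoint and $+2^t\beta$ from the other. No other coordinate receives anything.

In any row,
$$L_i(v;p^0)-L_i(\theta^0_i;p^0)=D(v,\theta_i^0)-\langle\mathbb E_i[r\,x],v-\theta^0_i\rangle .$$
For symmetric $\theta$, the linear terms cancel along each path. Therefore
$$\mathcal D_j(\theta):=\sum_{i\in\mathcal C_j}\big[L_i(\theta_i;p^0)-L_i(\theta_i^0;p^0)\big]=\sum_{i\in\mathcal C_j}D(\theta_i,\theta_i^0)\ge0 . \tag{10}$$

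**Step 4: The learner's gain on a chain.**
Rows off the paths have $\tilde p=\sigma(u^0)$, so they contribute nonpositively to $G_2$. Hence $G_2\le\frac1d\sum_{j\in J}\mathbb E\Gamma_j$, where
$$\Gamma_j=\langle\nu_j,h\rangle-\mathcal D_j(\hat\theta),\qquad h=\hat\theta_j-\theta^0_j .$$

**Lemma 9.** *We have $\Gamma_j\le96w\|\nu_j\|$ and $\Gamma_j\le Cwe^w\|\nu_j\|^2$.*

*Proof.* No vector can reduce $L_i(\cdot;p^0)$ below its value at $\theta_i^0$ by more than the KL risk of $\theta^0_i$ in that row. By (7), this risk is at most $\mathbb E_i[r^2/\sigma'(u^0)]$. Over the rows $i_1,\dots,i_{K+1}$, these bounds sum to at most
$$\sum_{t=1}^K4^{t+2}\beta^2+\frac1{64\,\sigma'(1)}\le1 .$$
Also $L_j(\theta_j^0;p^0)=A(-w)+\gamma w\le1$. It follows that
$$\mathcal D_j(\hat\theta)\ge L_j(\hat\theta_j;p^0)-2 . \tag{11}$$

In row $j$, the loss under $p^0$ is at least $\gamma|u|$. So (11) gives $\mathcal D_j\ge\gamma\|\hat\theta_j\|/2-2\ge\gamma\|h\|/2-3$. If $\|\nu_j\|\le\gamma/2$, this bound and $\mathcal D_j\ge0$ yield
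$$\Gamma_j\le\frac{2\|\nu_j\|}\gamma(\mathcal D_j+3)-\mathcal D_j\le\frac{6\|\nu_j\|}\gamma=96w\|\nu_j\| .$$
If $\|\nu_j\|>\gamma/2$, use (11) together with $L_j(\hat\theta_j;p^0)-\langle\nu_j,\hat\theta_j\rangle=L_j(\hat\theta_j;\tilde p)\ge0$. This gives $\Gamma_j\le2+w\|\nu_j\|\le65w\|\nu_j\|$, and proves the first claim.

When $\|\nu_j\|>c_1e^{-w}$, the second claim follows from the first. Otherwise, (10) gives $\mathcal D_j\ge D(\hat\theta_j,\theta_j^0)$ with $\theta_j^0=w\mathbf e_{i_1}$. Lemma 4(b) and (4) then give $\Gamma_j\le e^w\|\nu_j\|^2/(4c_1)$. ∎

**Step 5: Two choices of comparator.**
Assume from now on that $d\ge d_0$ and $d^2\le B\le N/d^5$. Then $\Lambda\le d$ and $d^2/N\le1/(d^3B)$.

For a static learner, let $J$ be the $k$ rows with the smallest expected query counts, and put $n=Bk/d$ and $a=3$. For an adaptive learner, take any $J$, and put $n=B$ and $a=4$. Lemma 8 applies in both cases.

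The comparator changes only the rows in $J$. By (6) and (10),
$$G_1=\frac kd\,(s\tau-Q),\qquad Q=D(w\mathbf e_{i_1}+\tau\omega_j,\,w\mathbf e_{i_1})=\mathbb EA(U-w)-A(-w).$$
Here $U=\tau\langle\omega_j,\xi\rangle$, whose law does not depend on $\omega$ or $j$. The last equality holds because $U$ is symmetric and independent of $\xi_{i_1}$.

**Proposition 10.** *Under (9), the learner's worst-case expected excess risk is at least*

- *(i) $c\Lambda^{-1}(k/d)^{a/2}\min\{1,\sqrt w\,\epsilon\}$, if $20\Lambda\le w\le B$;*
- *(ii) $c\,e^w/(w^2dn)$, if $k=1$ and $5\le w\le\frac12\log n$.*

*Proof.* (i) Take
$$\tau=\frac w{\sqrt{20\Lambda}},\qquad\alpha=\frac\eta{\sqrt\Lambda}\min\big\{1,k\sqrt{w/n}\big\}.$$
For $0<t\le1$, the inequality $(1+e^y)^t\le1+e^{ty}$ gives $A(y)\le e^{ty}/t$. With $t=w/\tau^2=20\Lambda/w$, we get
$$Q\le t^{-1}e^{-w^2/(2\tau^2)}\le B^{-9}.$$
On the other hand, $s\tau\ge c\alpha/\sqrt\Lambda\ge c\eta/(\Lambda\sqrt B)$. Hence $G_1\ge\frac k{2d}s\tau$ for $d\ge d_0$.

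The first term in Lemma 8 is at most $\eta^2s^2/\Lambda$. Since $\gamma\alpha^2\ge\eta^2/(16\Lambda B)$, the second is at most $C\Lambda s^2/(\eta^2d^3)$. This is also at most $\eta^2s^2/\Lambda$ for $d\ge d_0$. Lemma 9 now gives
$$G_2\le96\,\frac kd\,w\bar\nu\le C\eta\,\frac kd\,s\tau .$$
For small $\eta$, the bound (8) is therefore at least $c\frac k{d\Lambda}\min\{1,k\sqrt{w/n}\}$. To conclude, use $k^2/(d\sqrt n)=(k/d)^{a/2}\epsilon$ and $k/d\ge(k/d)^{a/2}$.

(ii) Take $\alpha=\eta/\sqrt n$ and $\tau=se^w/2$. Then $\tau\le1$, because $n\ge e^{2w}$. Since $A(U-w)-A(-w)=\log(1+\sigma(-w)(e^U-1))$, we have
$$Q\le e^{-w}(e^{\tau^2/2}-1)\le e^{-w}\tau^2 .$$
Thus $G_1\ge s^2e^w/(4d)$.

Lemma 8 gives $w\bar\nu^2\le\eta^2s^2+1/(d^3B)$. We also have $s^2\ge\eta^2/(6400w^2n)$, with $w\le d$ and $n\le B$. So $w\bar\nu^2\le2\eta^2s^2$ for $d\ge d_0$. Lemma 9 gives $G_2\le C\eta^2s^2e^w/d$. For small $\eta$, (8) proves the claim. ∎

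**Step 6: The lower bounds in Theorem 2.**
Theorem 1 supplies the term $c\psi$. It suffices to prove the lower bound $c\Lambda^{-6}\chi_a(1/2)$. Put
$$w_*=20\Lambda,\qquad k_*=\Big\lfloor\frac{d-3}{\lceil\log_2B\rceil+2}\Big\rfloor .$$
For $d\ge d_0$ and $d^2\le B\le N/d^5$, we have $w_*\le B$ and $k_*\ge\max\{1,cd/\Lambda\}$. Any $k\le k_*$ and $w\le B$ satisfy the first condition in (9).

*Case $R\ge\sqrt3w_*$.* Choose
$$k=\min\big\{k_*,\lfloor R^2/(3w_*^2)\rfloor\big\},\qquad w=\min\big\{B,R/\sqrt{3k}\big\}.$$
Then (9) holds, and
$$w\ge w_*,\qquad w\ge\min\{B,\rho/2\},\qquad k/d\ge c\Lambda^{-2}\min\{1,\rho^2\}.$$
Proposition 10(i) gives the lower bound $c\Lambda^{-5}\min\{1,\rho^a\}\min\{1,\sqrt w\epsilon\}$. If $\rho\le1$, this is at least $c\Lambda^{-5}\rho^a\epsilon$. If $\rho>1$, it is at least $c\Lambda^{-5}\min\{1,\rho^{1/2}\epsilon\}$, because $\sqrt B\epsilon\ge1$.

*Case $9\le R<\sqrt3w_*$.* Choose $k=1$ and $w=\min\{R/\sqrt3,\frac12\log n\}$. Then (9) holds, and $w\ge5$ since $n\ge d\ge d_0$. In both protocols, $dn=d^{\,a-3}B$ and $1/(d\sqrt n)=\rho^a\epsilon/R^a$. Proposition 10(ii) and $R\le C\Lambda$ give the lower bound
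$$\frac c{\Lambda^2}\min\Big\{\frac{e^{R/2}}{d^{\,a-3}B},\ \frac{\rho^a\epsilon}{R^a}\Big\}\ge c\Lambda^{-6}\chi_a(\tfrac12).$$

*Case $R<9$.* Here $\rho\le1$, so $\chi_a(1/2)\le\min\{\rho\epsilon,C/B\}\le C\psi$. Theorem 1 gives the bound.

These cases cover every radius, which completes the proof of Theorem 2. ∎
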